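# RANDOMIZED GLOBAL OPTIMIZATION OF HÖLDER FUNCTIONS VIA α-DENSE CURVES WITHIN A POLYNOMIAL FACTOR OF A VOLUME BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a Hölder function of exponent $1/\beta$ over an $n$-dimensional box, using only its values on an α-dense curve. Given $\beta$ and any upper bound for the Hölder constant, our randomized method always stops with the required accuracy. Its expected number of evaluations is at most $C(n\beta\ln(n\beta))^3I$, where $C$ is absolute and $I$ is an explicit volume integral of the objective, including a boundary layer. Earlier bounds of this type carry a factor exponential in $n$. We prove that such a factor is unavoidable for deterministic certified methods, and for methods that certify the result from the modulus of continuity of the curve alone. When no Hölder parameter is known, an approximate minimizer is found, without a certificate, at an extra cost polynomial in $n\beta$ and in the logarithms of the data. Only function evaluations are counted.

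**MSC.** 90C26, 65K05, 52C17.

**Keywords.** Global optimization, Hölder condition, covering methods, α-dense curves, randomized algorithms, evaluation complexity.

## 1. INTRODUCTION

We study the problem

$$g^*=g(x^*)=\min_{x\in D}g(x),\qquad D=[a_1,b_1]\times\cdots\times[a_n,b_n],\tag{1}$$

where $n\ge2$, $a_i<b_i$, and

$$|g(x)-g(y)|\le h_g\|x-y\|^{1/\beta}\quad\text{for all }x,y\in D.\tag{2}$$

The norm is Euclidean, $\beta\ge1$, and $h_g$ is the least possible constant, which is unknown. Except in Section 3.4, a method receives $\beta$, an accuracy $\varepsilon>0$ and a positive bound $h\ge h_g$. Equality is allowed. We write $\Delta=g-g^*$ and $m=n\beta$, and $\omega_n$ is the volume of the unit ball.

Covering methods for (1) go back to Piyavskii [13], Evtushenko [4] and Shubert [16]. Hölder versions appear in [5, 7]. The dimension may be reduced to one by a space-filling curve [17] or an α-dense curve [19]. Following the second route, Sahnoune, Guettal and Rahal [15, Theorem 9] show that their method RT-MSPA reaches accuracy $\varepsilon$ when a Hölder constant is known. They do not bound the number $N$ of evaluations.

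For a given objective, the known bounds on $N$ involve the integral

$$J=\frac1{\omega_n}\int_D\Big(\frac{h}{\Delta(x)+\varepsilon}\Big)^{m}dx.\tag{3}$$

They concern $\beta=1$. Hansen, Jaumard and Lu [6] treated one variable. Bachoc, Cesari and Gerchinovitz [1] proved $N\le C_nJ$ for a deterministic method in every dimension, with $C_n$ exponential in $n$. For $h_g<h$ they also gave a lower bound, from which Zhao [18] recently removed a logarithmic loss. Zhao notes that the two bounds still differ by a factor exponential in $n$, and shows that for $h_g<h$ randomization can gain at most such a factor.

Our first aim is to strengthen [15, Theorem 9] by an evaluation bound with no exponential factor. Under the same hypotheses, and with trial points on an α-dense curve only, we reach accuracy $\varepsilon$ with certainty and

$$\mathbb EN\le C\,(m\ln m)^3\,I.\tag{4}$$

Here $I$ is obtained from $J$ by replacing $\Delta+\varepsilon$ with $\max\{\Delta,\varepsilon\}$ and adding a boundary layer. Neither change can be omitted. To our knowledge, no bound of this kind with a polynomial factor was known, even for $\beta=1$.

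Our second aim is to show that deterministic methods and univariate reductions cannot satisfy (4). For small $\varepsilon$, every deterministic certified method needs $2^{m}I/6$ evaluations on some objective. Every method that certifies from the modulus of continuity of a curve needs about $2^{n-1}I$ on some objective. In particular, randomization gives an exponential gain on suitable classes of functions, although no probability of error is allowed.

Section 2 contains the geometric tools. Section 3 presents the method, proves (4) and treats unknown parameters. Section 4 gives the lower bounds, and Section 5 concludes.

## 2. COVERINGS BY BALLS OF VARIABLE RADIUS

Dividing $g$ and $\varepsilon$ by $h$, we assume $h=1$, except in Section 3.4. Let $\delta=\operatorname{diam}D$. We assume $\varepsilon^\beta\le\delta$, since otherwise one evaluation suffices. The closed ball is $B(x,r)$, and $C,C_1,c$ denote positive absolute constants.

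### 2.1. Sub-estimator function

**Definition 1.** A method is *certified* if, for every $g$ with $h_g\le1$ and every outcome of its random choices, it stops and the least value $g_{opt}$ it has observed satisfies $g_{opt}-g^*\le\varepsilon$.

The following fact is classical; compare [4] and [18, Lemma 2].

**Proposition 2.** *If a certified method stops on $g$ with set of trial points $X$, then the balls $B(z,(\Delta(z)+\varepsilon)^\beta)$, $z\in X$, cover $D$.*

*Proof.* The sub-estimator $\psi(y)=\max_{z\in X}\{g(z)-\|y-z\|^{1/\beta}\}$ has Hölder constant at most 1 and equals $g$ on $X$. With the same random choices, the method has the same run on $\psi$. Hence $\psi\ge g_{opt}-\varepsilon\ge g^*-\varepsilon$ on $D$. □

### 2.2. The volume integral

Let $P$ be the nearest-point projection onto $D$. It does not increase distances. Put $\widehat D=D+B(0,\delta)$.

**Definition 3.** A number $\sigma\ge0$ is *admissible* if, for some minimizer $x^*$,

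$$\Delta(x)+\sigma\le\max\{\varepsilon,\|x-x^*\|^{1/\beta}\}\quad\text{for all }x\in D.\tag{5}$$

For such $\sigma$ and for $x\in\mathbb R^n$, set

$$\rho_\sigma(x)=\max\{\varepsilon^\beta,\ (\Delta(Px)+\sigma)^\beta,\ \|x-Px\|\},\qquad I_\sigma=\frac1{\omega_n}\int_{\widehat D}\frac{dx}{\rho_\sigma(x)^n}.$$

The value $\sigma=0$ is always admissible. We write $I=I_0$, so that $I_\sigma\le I$. Positive values of $\sigma$ are used only in Corollary 9.

**Remark 4.** The part of $I$ over $D$ is $\omega_n^{-1}\int_D\max\{\Delta,\varepsilon\}^{-m}dx$. If $\max\{\Delta,\varepsilon\}\ge H$ on $\partial D$, the remaining part is at most

$$\frac1{\omega_n}\int_{\widehat D\setminus D}\max\{H^\beta,\|x-Px\|\}^{-n}dx=o(H^{-m})\quad(H\to0),\tag{6}$$

by dominated convergence. If no minimizer lies on $\partial D$, this part stays bounded as $\varepsilon\to0$. It cannot simply be dropped from (4): for the unit cube and $\varepsilon^\beta=\delta$, the part over $D$ is at most $2^{-n}$.

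For $j\in\mathbb Z$ we use the scales

$$\varepsilon_j=\varepsilon e^{j/m},\qquad r_j=\varepsilon_j^\beta=\varepsilon^\beta e^{j/n}.$$

Let $K\ge0$ be the least integer with $r_K\ge\delta$. For $j\ge0$ put

$$S_j=\{x\in\mathbb R^n:\rho_\sigma(x)\le r_j\},\qquad V_j=\frac{\operatorname{vol}S_j}{\omega_nr_j^n}.$$

**Lemma 5.** *We have $V_j\ge1$ for $j\ge0$, $V_j\le I_\sigma$ for $j\ge K$, and $\sum_{0\le j<K}V_j\le2I_\sigma$.*

*Proof.* By (5), $S_j$ contains $B(x^*,r_j)$, and $\rho_\sigma\le\delta$ on $\widehat D$. Since $D$ is convex, $r^{-n}\operatorname{vol}(D+B(0,r))$ is non-increasing in $r$. Thus $V_j\le\operatorname{vol}\widehat D/(\omega_n\delta^n)\le I_\sigma$ for $j\ge K$.

For $j<K$ we have $S_j\subset\widehat D$. It remains to integrate over $\widehat D$ the geometric series bound $\sum_{j:\,r_j\ge\rho_\sigma(x)}r_j^{-n}\le2\rho_\sigma(x)^{-n}$. □

### 2.3. Passage from one shell to the next

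Let $A_j=\{x:r_{j-1}<\|x\|\le r_j\}$. Its volume is $(1-e^{-1})\omega_nr_j^n$. The next lemma joins consecutive shells by a step whose law is dominated, up to an absolute constant, by one that does not depend on the centre of the shells.

**Lemma 6.** *For each $j$ there are $d_j>0$ and random vectors $\xi,\xi'$, uniform in $A_j$ and $A_{j+1}$ respectively, with the following property. The law of $\xi'$ given $\xi$ is at most $36$ times the uniform law on $B(\xi,d_j)$.*

*Proof.* Write $\xi=R\Theta$ with $\|\Theta\|=1$. Choose $\Theta'$ uniformly in the spherical cap $\|\Theta'-\Theta\|\le n^{-1/2}$. Independently, choose $R'$ with the radial law of $A_{j+1}$. By rotation invariance, $\xi'=R'\Theta'$ is uniform in $A_{j+1}$. Moreover,

$$\|\xi'-\xi\|^2=(R'-R)^2+RR'\|\Theta'-\Theta\|^2\le r_{j+1}^2\Big(\frac4{n^2}+\frac1n\Big)=:d_j^2.$$

A ball of radius $d_j$ has volume at most $e^2n^{-n/2}\omega_nr_{j+1}^n$.

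The cap has at least the area of its base, a disc of radius $n^{-1/2}(1-\frac1{4n})^{1/2}$. By the standard inequality $\omega_{n-1}/\omega_n\ge\sqrt{n/(2\pi)}$, its normalized area is at least

$$\frac{\omega_{n-1}}{n\omega_n}\,n^{-(n-1)/2}\sqrt{3/4}\ \ge\ \tfrac13n^{-n/2}.$$

Given $\xi$, the vector $\xi'$ is therefore uniform on a subset of $B(\xi,d_j)$ of relative volume at least $(1-e^{-1})/(3e^2)>1/36$. □

## 3. MULTIVARIATE HÖLDER GLOBAL OPTIMIZATION

### 3.1. Reducing transformation procedure

A continuous curve $C_\alpha:[0,T]\to D$ is α-dense if it passes within distance $\alpha$ of each point of $D$. We take

$$\alpha=\Big(\frac{\varepsilon}{8m}\Big)^\beta\tag{7}$$

and any such curve, for instance the cosine curve of [15, Corollary 6] with suitable frequencies. The method uses only values of $f(t)=g(C_\alpha(t))$.

For $x\in\mathbb R^n$, let $\pi(x)$ be the point of the curve nearest to $Px$, with ties broken by the least parameter. Then

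$$\|\pi(x)-Px\|\le\alpha,\qquad\|\pi(x)-y\|\le\|x-y\|+\alpha\quad(y\in D).\tag{8}$$

For $0\le k\le K$ put $\alpha_k=r_k/(8n)$, so that $\alpha_k\ge\alpha$. Fix a maximal $\alpha_k$-separated subset $Z_k$ of the curve, and call its points *nodes*. Each point of $D$ is within $2\alpha_k$ of $Z_k$.

### 3.2. The mixed RT-RSA method

The random shell algorithm (RSA) picks an uncovered node and evaluates $g$ at a random distance from it. Let

$$L=4+\lceil m\ln(10m^2)\rceil.$$

**Algorithm 1** RT-RSA

*Initialization.* Evaluate $g$ at one point of the curve and call the value $g_{opt}$. Declare all nodes of $Z_K$ *kept* at stage $K$.

*Stage $k$, for $k=K-1,\dots,0$.* Let $Y$ be the set of nodes of $Z_k$ within $4\alpha_{k+1}$ of a node kept at stage $k+1$. While $Y\ne\emptyset$, perform the following iteration.

1. Draw $y$ uniformly from $Y$, then $j$ uniformly from $\{k-3,\dots,k-4+L\}$, then $x$ uniformly from $y+A_j$.
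2. For $z=\pi(x)$, and then for $z=y$:
   - evaluate $g(z)$, set $g_{opt}\leftarrow\min\{g_{opt},g(z)\}$ and $u\leftarrow g(z)-g_{opt}+\varepsilon_k$;
   - remove from $Y$ all nodes within $e^{-1/n}u^\beta$ of $z$;
   - if $u\le4m\varepsilon_k$, declare the nodes just removed kept at stage $k$.

*Return* $g_{opt}$.

Random sampling among points not yet excluded is used in LIPO [10]. Our analysis adapts the greedy rounding of fractional covers of Lovász [9], which was applied to geometric coverings in [12]. For constant radii, (4) corresponds to the volume bound of Rogers and Zong [14]. The new difficulty is that the radii vary and are revealed only by evaluations.

### 3.3. Convergence and complexity of RT-RSA

**Theorem 7.** *Let $n\ge2$, $\beta\ge1$ and $0<\varepsilon^\beta\le\delta$. Let $g$ satisfy (2) with $h_g\le h=1$, and let $C_\alpha$ be any α-dense curve with $\alpha$ given by (7). Then every run of RT-RSA stops and returns $g_{opt}\le g^*+\varepsilon$. For every admissible $\sigma$, the number $N$ of evaluations satisfies*

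$$\mathbb EN\le C(m\ln m)^3I_\sigma\le C(m\ln m)^3I.$$

*Proof.* Each iteration removes at least the node $y$, so every run stops. Fix $\sigma$ and $x^*$ as in (5).

**1) Accuracy.** We show by descending induction that, at the end of stage $k$:

- (a) $g_{opt}-g^*\le\varepsilon_k-\sigma$;
- (b) some node kept at stage $k$ is within $2\alpha_k$ of $x^*$;
- (c) every node $y$ kept at stage $k$ has $\Delta(y)\le9m\varepsilon_k$.

For $k=K$ these hold because all nodes are kept and $\Delta+\sigma\le\varepsilon_K$ on $D$.

Let $k<K$, and take $y^*\in Z_k$ within $2\alpha_k$ of $x^*$. By (b) for $k+1$, this node belongs to the initial set $Y$. Let $z$ be the trial point that removes it, with associated number $u\ge\varepsilon_k$. Since $2\alpha_k\le u^\beta/(4n)\le(e^{-1/(2n)}-e^{-1/n})u^\beta$, we get

$$u-\varepsilon_k\le\Delta(z)\le\|z-x^*\|^{1/\beta}\le e^{-1/(2m)}u.\tag{9}$$

Hence $u\le4m\varepsilon_k$ and $y^*$ is kept. This proves (b).

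By (5) and (9), either $\Delta(z)\le\varepsilon-\sigma$ or $\Delta(z)+\sigma\le u$. Both alternatives give (a), the second because $u=\Delta(z)-(g_{opt}-g^*)+\varepsilon_k$.

Finally, suppose that a node $y$ is kept after a trial at some point $z$. By (a) for $k+1$, $\Delta(z)\le u+\varepsilon_{k+1}-\varepsilon_k\le u+\varepsilon_k$. So $\Delta(y)\le2u+\varepsilon_k\le9m\varepsilon_k$, which is (c).

Statement (a) for $k=0$ is the claimed accuracy. From now on, fix a stage $k<K$. By (c) for $k+1$ and $\sigma\le\varepsilon$, each node $y\in Y$ satisfies

$$\Delta(y)+\sigma\le(9m+2)\varepsilon_{k+1}\le10m\varepsilon_{k+1}.\tag{10}$$

**2) The nodes removed by a trial.** Define

$$v(x)=\max\{\varepsilon_{k+1},\Delta(Px)+\sigma\},\qquad G_j=\{x\in\mathbb R^n:v(x)\ge\varepsilon_{j+4}\}.$$

We claim that, if $x\in G_j$, a trial at $z=\pi(x)$ removes all nodes of $Y$ in $B(x,r_j)$.

Put $\gamma=e^{1/m}-1+1/m$. By (a) for $k+1$, (7) and (8),

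$$u\ge\max\{\varepsilon_k,\ v(x)-\gamma\varepsilon_k\}\ge\frac{v(x)}{1+\gamma}\ge e^{-2/m}v(x).$$

Also $\alpha\le v(x)^\beta/(8n)\le(e^{-3/n}-e^{-4/n})v(x)^\beta$. So every node $y\in B(x,r_j)$ satisfies

$$\|y-z\|\le e^{-4/n}v(x)^\beta+\alpha\le e^{-3/n}v(x)^\beta\le e^{-1/n}u^\beta,$$

which proves the claim.

**3) A crossing inequality.** Let $l=\min\{k-3+L,K\}$, so that $l\ge k+1$. For each $y\in Y$,

$$G_{k-3}=\mathbb R^n,\qquad B(y,r_j)\setminus G_j\subset S_{j+4}\quad(j\ge k-3),\qquad B(y,r_l)\cap G_l=\emptyset.\tag{11}$$

The first two relations follow from the definitions. If $l=K$, the third follows from $v\le\varepsilon_K$. Otherwise $\varepsilon_l\ge10m^2\varepsilon_{k+1}$, and (10) gives $v\le(1+1/m)\varepsilon_l<\varepsilon_{l+4}$ on $B(y,r_l)$.

For $k-3\le j<l$, define

$$\chi_j(x)=\frac{\operatorname{vol}(S_{j+5}\cap B(x,d_j))}{\operatorname{vol}B(x,d_j)}.$$

This function does not depend on $y$. It takes values in $[0,1]$, and its integral is $\operatorname{vol}S_{j+5}$.

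Let $p_j$ be the proportion of the shell $y+A_j$ that lies in $G_j$. By (11), $p_{k-3}=1$ and $p_l=0$. By (11) and Lemma 6,

$$p_j-p_{j+1}\le\mathbb P(y+\xi\in G_j,\ y+\xi'\notin G_{j+1})\le\frac{36}{\operatorname{vol}A_j}\int_{G_j\cap(y+A_j)}\chi_j.\tag{12}$$

Let $\nu_j(x)$ be the number of nodes $y$ in the current set $Y$ with $x\in y+A_j$. Summing (12) over $j$ and $y$ gives

$$|Y|\le36\sum_{j=k-3}^{l-1}\frac1{\operatorname{vol}A_j}\int_{G_j}\nu_j\chi_j.\tag{13}$$

**4) Progress in one iteration.** Given the past, the pair $(j,x)$ has density $\nu_j(x)/(L|Y|\operatorname{vol}A_j)$. If $x\in G_j$, part 2 shows that at least $\nu_j(x)$ nodes are removed. The expected number removed is thus at least

$$\frac1{L|Y|}\sum_{j=k-3}^{l-1}\frac1{\operatorname{vol}A_j}\int_{G_j}\nu_j^2.\tag{14}$$

Put $W_k=\sum_{j=k+2}^{l+4}V_j$, so that $W_k\ge1$. Since $\chi_j^2\le\chi_j$,

$$\sum_{j=k-3}^{l-1}\frac1{\operatorname{vol}A_j}\int\chi_j^2\le\frac{e^5}{1-e^{-1}}W_k.$$

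The Cauchy–Schwarz inequality applied to (13) now shows that (14) is at least $|Y|/(C_1LW_k)$.

**5) Number of iterations.** The open balls of radius $\alpha_k/2$ about the nodes of $Y$ are disjoint. By (11) they lie in $S_{l+4}$. Hence, at the start of the stage,

$$|Y|\le V_{l+4}\Big(\frac{2r_{l+4}}{\alpha_k}\Big)^n\le W_k(16n)^ne^{L+1}\le e^{2L}W_k.$$

By part 4, after $\lceil2C_1L^2W_k\rceil$ iterations the expected size of $Y$ is at most $W_k$. Each further iteration removes a node. So stage $k$ uses $O(L^2W_k)$ evaluations in expectation.

Each $V_j$ occurs in at most $L$ of the sums $W_k$, and only indices $j\le K+4$ occur. Lemma 5 gives $\sum_kW_k\le7LI_\sigma$ and $I_\sigma\ge1$. Therefore $\mathbb EN=O(L^3I_\sigma)$, with an absolute constant. □

**Remark 8.** For $\beta=1$, Theorem 7 also holds in every $\ell_p$ norm, including the maximum norm used in [18]. Balls, shells, $\delta$ and $\omega_n$ then refer to that norm, and $P$ is coordinatewise truncation, which does not increase distances.

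Only (12) needs a new proof. Take $\xi'=e^{1/n}\xi$. The function $v$ is 1-Lipschitz, so $y+\xi'\notin G_{j+1}$ implies $v(y+\xi)<r_{j+5}+r_{j+1}-r_j\le r_{j+6}$. Thus (12) holds with $\chi_j$ equal to the indicator of $S_{j+6}$. It suffices to add the term $V_{l+5}$ to $W_k$.

Next we compare RT-RSA with the least number $N^*$ of evaluations made on $g$ in any run of any certified method, even one designed for $g$. Define the local Hölder constant

$$\theta_0=\lim_{s\to0}\ \sup_{0<\|x-y\|\le s}\frac{|g(x)-g(y)|}{\|x-y\|^{1/\beta}}.$$

**Corollary 9.** *Suppose that $h_g<1$ and that no minimizer lies on $\partial D$. Then*

$$\limsup_{\varepsilon\to0}\frac{\mathbb EN}{N^*}\le C(m\ln m)^3\Big(\frac{1+\theta_0}{1-\theta_0}\Big)^m.$$

*If moreover $\beta>1$ and $g$ is Lipschitz, the right-hand side is $C(m\ln m)^3$.*

*Proof.* Fix $\theta\in(\theta_0,1)$ and $s>0$ such that $g$ has Hölder constant at most $\theta$ at distances up to $s$.

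For small $\varepsilon$, the number $\sigma=(1-\theta)\varepsilon$ is admissible. Indeed, within distance $s$ of $x^*$, the left side of (5) is at most a convex combination of the two terms on the right. Farther away, $\Delta(x)\le\|x-x^*\|^{1/\beta}-(1-h_g)s^{1/\beta}$. Since $\max\{\varepsilon,\Delta+\sigma\}\ge(\Delta+\varepsilon)/(1+\theta)$, Remark 4 gives $I_\sigma\le(1+\theta)^mJ+O(1)$.

For the lower bound we follow the argument of [18, Theorem 3]. Consider a ball of radius $R$ from Proposition 2. If $R\le s$, then $\Delta+\varepsilon\ge(1-\theta)R^{1/\beta}$ on its intersection with $D$, which contributes at most $(1-\theta)^{-m}$ to $J$. On the larger balls, $\Delta+\varepsilon\ge(1-h_g)s^{1/\beta}$. Hence $J\le(1-\theta)^{-m}N^*+O(1)$.

Finally, $J\to\infty$ because $\Delta(x)\le\|x-x^*\|^{1/\beta}$. Apply Theorem 7 and let $\theta\downarrow\theta_0$. If $g$ is Lipschitz and $\beta>1$, then $\theta_0=0$. □

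### 3.4. Unknown Hölder constant and exponent

Without a bound for $h_g$, no stopping rule can guarantee the accuracy. One can still bound the time at which it is reached, as in [2, 11]. The standard time-sharing device of Levin [8] keeps our factor polynomial.

**Corollary 10.** *There is a randomized method, depending only on $D$, with the following property. Let $g$ satisfy (2), let $H=h_g\delta^{1/\beta}$, and let $0<\varepsilon\le H$. The expected number of evaluations until $g_{opt}\le g^*+\varepsilon$ is at most $q^CI$, where $I$ is computed with $h=h_g$ and*

$$q=\lceil m(2+|\ln H|+|\ln\varepsilon|)\rceil.$$

*Proof.* For $p=1,2,\dots$, list the triples $(\ln H',\beta',\ln\varepsilon')$ in $p^{-1}\mathbb Z^3\cap[-p,p]^3$ with $\beta'\ge1$ and $\varepsilon'\le H'$. Attach to the $i$-th triple a copy of RT-RSA with exponent $1/\beta'$, bound $H'\delta^{-1/\beta'}$ and accuracy $\varepsilon'$. By round $t$, allow this copy $\lfloor t/i^2\rfloor$ evaluations. If it needs $N_i$ evaluations, it finishes when at most $2i^2N_i$ have been made in total.

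Round $\ln H$ and $\beta$ up, and $\ln\varepsilon$ down, to multiples of $1/q$. The resulting triple has index $i=O(q^7)$. Its Hölder bound is valid because $\|x-y\|/\delta\le1$.

Put $w=\max\{\varepsilon,\Delta\}/H\in[\varepsilon/H,1]$, and define $w'$ in the same way from $\varepsilon'$ and $H'$. Then

$$(w')^{n\beta'}\ge e^{-2n\beta'/q}\,w^{n/q}\,w^m\ge e^{-3}w^m.$$

Since $\rho_0(x)=\max\{\delta\,w(Px)^\beta,\|x-Px\|\}$, the integral for this copy is at most $e^3I$. Theorem 7 completes the proof. □

## 4. COMPARISON WITH OTHER METHODS

In this section $n$, $\beta$ and $D$ are fixed, $h=1$ and $\varepsilon\to0$. The centre of $D$ is $x_0$, and

$$H=\sqrt\varepsilon,\qquad Q=\frac{\operatorname{vol}D}{\omega_nH^m}.$$

### 4.1. Deterministic methods

**Theorem 11.** *Let $0<\theta\le1$ and $M=3Q(1+\theta)^{-m}$. Let $\mathcal G$ be the class of functions with $h_g\le\theta$ and $I\le M$. For all sufficiently small $\varepsilon$, every deterministic certified method makes more than*

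$$\tfrac16(1+\theta)^mM$$

*evaluations on some $g\in\mathcal G$. On every $g\in\mathcal G$, RT-RSA makes at most $C(m\ln m)^3M$ evaluations in expectation.*

*Proof.* The second statement is Theorem 7. For the first we use a resisting oracle. Run the method on $g_0(x)=\min\{\theta\|x-x_0\|^{1/\beta},H\}$. By Proposition 2 it needs at least $\operatorname{vol}D/(\omega_n(H+\varepsilon)^m)>Q/2$ evaluations. Let $X$ be the set of its first $\lfloor Q/2\rfloor$ trial points, and put

$$g(x)=\min\{\theta\|x-x_0\|^{1/\beta},\ H+\theta\operatorname{dist}(x,X)^{1/\beta}\}.$$

Then $h_g\le\theta$, $g^*=0$, and $g=g_0$ on $X$. So the method makes more than $Q/2=(1+\theta)^mM/6$ evaluations on $g$. It remains to check that $I\le M$.

By (6), the boundary layer contributes $o(Q)$. On $D$, the integrand is at most

$$\max\{\varepsilon,\theta\|x-x_0\|^{1/\beta}\}^{-m}+\big(H+\theta\operatorname{dist}(x,X)^{1/\beta}\big)^{-m}.$$

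The first term contributes $O(\ln(1/\varepsilon))=o(Q)$. In the second, the points with $\operatorname{dist}(x,X)>H^\beta$ contribute at most $Q(1+\theta)^{-m}$.

Assign each other point to a nearest element of $X$. In polar coordinates with radius $(Hw)^\beta$, each element of $X$ accounts for at most

$$m\int_0^1\Big(\frac w{1+\theta w}\Big)^m\frac{dw}w\le(1+\theta)\,m\int_0^{1/(1+\theta)}s^{m-1}ds=(1+\theta)^{1-m}.$$

Here we substituted $s=w/(1+\theta w)$. Altogether $I\le2Q(1+\theta)^{-m}+o(Q)\le M$, with error terms independent of the method. □

### 4.2. Univariate covering methods

Let $\Gamma:[0,T]\to D$ be an $\varepsilon^\beta$-dense curve, possibly space-filling. Suppose that $\|\Gamma(s)-\Gamma(t)\|\le\varphi(|s-t|)$ with $\varphi$ non-decreasing, and put $f=g\circ\Gamma$. A *univariate covering method* chooses parameters $t_i$, possibly at random, and stops only when

$$\max_i\{f(t_i)-\varphi(|t-t_i|)^{1/\beta}\}\ge\min_if(t_i)-\varepsilon\quad\text{for all }t.\tag{15}$$

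RT-MSPA, with the density and stopping tolerance used in the proof of [15, Theorem 9], is such a method with $\varphi$ linear.

**Proposition 12.** *For $g(x)=\min\{\|x-x_0\|^{1/\beta},H\}$, every run of a univariate covering method has $N\ge(2^{n-1}-o(1))I$. If $\varphi$ is linear, then $N=\Omega(\varepsilon^{-(n-1)\beta})$ for every $g$ with $h_g\le1$.*

*Proof.* Let $R=(\max_D\Delta+\varepsilon)^\beta$. By (15), each $t$ satisfies $\varphi(|t-t_i|)\le R$ for some $i$. Separating $t\le t_i$ from $t\ge t_i$, we cover the curve by $2N$ arcs of diameter at most $R$. Their $\varepsilon^\beta$-neighbourhoods cover $D$.

By the isodiametric inequality, a set of diameter $d$ has volume at most $\omega_n(d/2)^n$. Hence

$$\operatorname{vol}D\le2N\omega_n(R/2+\varepsilon^\beta)^n.$$

For the stated $g$ this gives $N\ge(2^{n-1}-o(1))Q$. On the other hand, $I\le Q+O(\ln(1/\varepsilon))+o(Q)$ by (6).

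If $\varphi$ is linear, the arcs have length at most $R=O(1)$. Each neighbourhood then has volume $O(\varepsilon^{(n-1)\beta})$. □

For example, $g(x)=\|x-x_0\|^{1/\beta}$ has $I=O(\ln(1/\varepsilon))$. On this function RT-RSA uses logarithmically many evaluations in expectation, whereas RT-MSPA uses $\Omega(\varepsilon^{-(n-1)\beta})$.

### 4.3. Discussion and remarks

The last statement shows that (4) needs a factor growing with $n$, and that $I$ cannot be replaced by $J$.

**Proposition 13.** *Let $0<\theta\le1$. For all sufficiently small $\varepsilon$, every certified method, randomized or not, satisfies:*

1. *$N\ge cnI$ on constant functions;*
2. *$\mathbb EN\ge\frac15(1+\theta)^mJ$ on some $g$ with $h_g\le\theta$.*

*Proof.* Put $Q'=\operatorname{vol}D/(\omega_n\varepsilon^m)$. On a constant function, Proposition 2 gives a covering of $D$ by $N$ balls of radius $\varepsilon^\beta$, so $N\ge Q'$. Repeating it periodically gives a covering of $\mathbb R^n$ of density $N/Q'$. Every covering of $\mathbb R^n$ by equal balls has density at least a positive absolute constant times $n$ [3]. Since $I=(1+o(1))Q'$ by (6), the first claim follows.

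For the second, let $y$ be uniform in $D$ and $g_y(x)=\theta\min\{\varepsilon,\|x-y\|^{1/\beta}\}$. Consider the first $\lfloor Q'/2\rfloor$ trial points of a run on the constant $\theta\varepsilon$. With probability at least $1/2$ they all miss $B(y,\varepsilon^\beta)$, and then the run on $g_y$ makes more than $Q'/2$ evaluations. So $\mathbb EN\ge Q'/4$ for some $y$, while $g_y$ has $J\le Q'(1+\theta)^{-m}+1$. □

Our bounds count evaluations only. The node lists may be longer than the number of evaluations by a factor $e^{O(m\ln m)}$, and we claim no comparable bound on arithmetic cost.

## 5. CONCLUSION

Given the Hölder exponent and any valid Hölder constant, a global minimum can be certified from values on an α-dense curve with $O((n\beta\ln(n\beta))^3I)$ expected evaluations. Deterministic certified methods and univariate covering methods both lose a factor exponential in $n$ against $I$. For fixed $\beta$, the best factor for randomized methods lies between the orders $n$ and $(n\ln n)^3$. Its exact order remains open, as does an implementation with polynomial work per evaluation.
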